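# OUTLIER-ROBUST NONSMOOTH OPTIMIZATION UP TO THE BREAKDOWN POINT: OPTIMAL ERROR FOR EVERY LIST LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wright, and Diakonikolas showed that a nonsmooth (weakly) convex stochastic objective can be optimized to error $O(\sigma\sqrt\varepsilon)$ when a small fraction $\varepsilon$ of the data is adversarial. Their sample size is polynomial in the ratio of the Lipschitz constant to the noise level $\sigma$. We determine the optimal error for every $\varepsilon\in(0,1)$ and every number $k$ of points that the algorithm may return. The problem is solvable exactly when $\kappa=\min\{1,k-(k+1)\varepsilon\}$ is positive, and the optimal dimension-free error then has order $\frac{\sigma}{1-\varepsilon}\sqrt{\varepsilon/\kappa}$. We attain it in polynomial time from $\tilde O\big(d/(\kappa\varepsilon(1-\varepsilon))\big)$ samples, with only logarithmic dependence on the Lipschitz constant. This sample size is optimal up to logarithms for $k=1$ and near every breakdown point. The result covers convex, weakly convex, and general Lipschitz objectives, and assumes only a variance bound on loss differences.

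**Keywords.** Breakdown point; Data contamination; List-decodable learning; Nonsmooth optimization.

## 1. Introduction

Training data are rarely all trustworthy, and many common losses, such as the absolute, hinge, and Conditional Value-at-Risk (CVaR) losses, are not differentiable. We study the problem
$$\min_{x\in\mathcal C} f(x):=\mathbb E_{\xi\sim\mathbb P}[\varphi(x;\xi)],\tag{1.1}$$
where $\mathcal C\subseteq\mathbb R^d$ is closed and convex, $f$ is $L$-Lipschitz, and the slope of $\varphi$ has standard deviation at most $\sigma$ in every direction (Assumption 2.1).

Li, Wright, and Diakonikolas [16] solved (1.1) in polynomial time when an adversary replaces an $\varepsilon$-fraction of the data. They run a projected subgradient method and estimate each subgradient robustly from a fresh batch. For convex $f$, this gives optimality gap $O(D_0\sigma\sqrt\varepsilon)$ from $\tilde O(dL^2/(\sigma^2\varepsilon^2))$ samples, where $D_0$ is the initial distance to a minimizer [16, Theorem 3.1 and Corollary 3.2].

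Two questions remain. The first is whether the sample size must be polynomial in $L/\sigma$. The second concerns heavy contamination. Every method that returns one point breaks down at $\varepsilon=1/2$. How far do $k$ points postpone the breakdown, and what error and sample size are needed as it approaches? We answer both questions in a model that counts insertions and deletions separately.

**Definition 1.1 (Contamination Model).** Fix integers $1\le s\le\min\{n,N\}$. An adversary sees $n$ i.i.d. draws from $\mathbb P$, keeps at least $s$ of them, and adds arbitrary points. The algorithm receives the resulting $N$ points $\xi_1,\dots,\xi_N$ in arbitrary order, and its own randomness is drawn afterwards. We write $\alpha=s/N$ and $\beta=s/n$, and assume $\alpha\beta<1$. We fix a set $S\subseteq[N]$ indexing $s$ of the kept draws and call its elements *inliers*.

The strong contamination model of [16] is the case $\alpha=\beta=1-\varepsilon$. Purely additive contamination is the case $\beta=1$.

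### 1.1. Overview of Results.

For a list length $k\ge1$, define
$$\kappa:=\min\{1,(k+1)\alpha-1\},\qquad \delta:=\sigma\sqrt{\frac{1-\alpha\beta}{\alpha\beta\kappa}}\quad(\text{when }\kappa>0).\tag{1.2}$$

**Guarantees for Every List Length.** Suppose that $\kappa>0$. With $s=\tilde O\big(d/(\kappa(1-\alpha\beta))\big)$ inliers, our algorithm returns at most $k$ points, one of which has error $O(\delta)$ with high probability (Theorem 3.1 and Corollary 3.1). In particular, $\lfloor1/\alpha\rfloor$ points always suffice.

For one output under strong contamination, $\delta\asymp\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$. When $\varepsilon$ is bounded away from $1/2$, the comparison with [16] is as follows. Here $\Delta$ is the initial gap and $\lambda$ is the Moreau parameter.

| Objective | Guarantee | Samples in [16] | Samples here |
|---|---|---|---|
| convex | gap $O(D_0\delta)$ | $\tilde O\big(\frac{dL^2}{\sigma^2\varepsilon^2}\big)$ | $\tilde O(d/\varepsilon)$ |
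| weakly convex | Moreau gradient $O(\delta)$ | $\tilde O\big(\frac{d\Delta(L^2+\sigma^2\varepsilon)^2}{\lambda\sigma^6\varepsilon^4}\big)$ | $\tilde O(d/\varepsilon)$ |
| Lipschitz | Goldstein subgradient $O(\delta)$ | not covered | $\tilde O(d/\varepsilon)$ |

The step sizes in [16] are set from $D_0$, whereas we need only crude bounds on it. On the other hand, our method uses loss values instead of subgradients. Its running time is a larger polynomial, and its constants are large.

**Matching Lower Bounds.** If $\kappa\le0$, no guarantee in terms of $\sigma$ is possible. If $\kappa>0$, error of order $\delta$ is unavoidable in high dimension, however large the sample. For $\kappa\le1/2$ we also match the sample size up to logarithms (Theorem 4.1).

**The Main Obstacle.** Under a variance bound, no fixed set of inliers need be well behaved at all points. For an example in the spirit of [12], let $\mathcal C$ be the unit ball, let $\xi$ be uniform on the unit sphere, and let
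$$\varphi(x;\xi)=\sigma e^{d/16}(\langle\xi,x\rangle-1/2)_+ .$$
At every $x$, the subgradient has second moment at most $\sigma^2$. Yet sample $i$ has a subgradient of norm $\sigma e^{d/16}$ at $x=\xi_i$.

In general, each statistic that we examine has its own set of $\tilde O(d)$ exceptional inliers. At the optimal sample size, only polylogarithmically many such sets can be lost. Two ideas keep us within this budget.

- A descent run of any length is settled by at most two statistics. A run that fails to stop is refuted by a single loss difference, through a dyadic argument.
- A randomized three-way split of the data ensures that the inliers interact with only polylogarithmically many candidate solutions. This lets us reduce the list to length $k$.

### 1.2. Further Related Work.

**A Minority of Outliers.** SEVER [6] filters gradients of smooth losses. Gao, Lowy, Zhou, and Wright [14] obtain sample size $\tilde O(d/\varepsilon)$ for smooth convex objectives by rounding query points to a grid. For nonsmooth objectives, their error scales with $\sigma+L$. We adopt their rounding idea, which accounts for the improved sample size when $\varepsilon$ is small. For mean estimation, the rate $\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$ is attained in polynomial time in [2].

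**A Majority of Outliers.** The closest work is that of Charikar, Steinhardt, and Valiant [1]. For convex losses, they compute an ellipsoid containing a good point, and their short lists require strongly convex losses. Their error depends on a spectral bound for one inlier set, uniformly over $x$. In the example above, that bound is exponentially large for every sample of polynomial size.

For mean estimation under additive contamination, lists of length $O(1/\alpha)$ have optimal error $\Theta(\sigma/\sqrt\alpha)$ [3, 10]. List decoding with deletions appears in [15], and list-decodable optimization under oblivious noise appears in [11].

**Borrowed Techniques.** Overlapping splits and the resulting inverse-quadratic tail bounds come from the multifilters of [7, 10]. Randomized partitions are used in [1]. Lemma 3.4 adapts the duality and rounding arguments of [5, 19]. Shortening a list by assigning disjoint supporting samples to its members follows [7, 10], and [8] validates candidate means with a convex program.

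## 2. Preliminaries

Norms of vectors are Euclidean, and $\Pi$ is the projection onto $\mathcal C$. The primitives in our running-time bounds are real arithmetic, evaluations of $\varphi$ and $\Pi$, eigendecompositions, and semidefinite programs of polynomial size.

### 2.1. Function Properties.

Fix $x_0\in\mathcal C$ and $\mu\ge0$. To include the regularized problem of [16], let
$$\psi(x):=\tfrac\mu2\|x-x_0\|^2+\iota_{\mathcal C}(x),\qquad \bar f:=f+\psi,$$
where $\iota_{\mathcal C}$ is the convex indicator of $\mathcal C$.

**Assumption 2.1.** The algorithm knows $L,\Delta,\sigma>0$ such that $f$ is $L$-Lipschitz on $\mathcal C$, $\bar f(x_0)-\inf\bar f\le\Delta$, and
$$\operatorname{Var}\big(\varphi(x;\xi)-\varphi(y;\xi)\big)\le\sigma^2\|x-y\|^2\qquad\text{for all }x,y\in\mathcal C.\tag{2.1}$$

For locally Lipschitz losses, (2.1) follows from the assumption of [16] that a subgradient selection $g$ satisfies $\operatorname{Cov}g(x;\xi)\preceq\sigma^2I$ on $\mathcal C$. Indeed,
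$$\varphi(y;\xi)-\varphi(x;\xi)=\int_0^1\langle g(x+t(y-x);\xi),y-x\rangle\,dt,$$
and the variance of an average is at most the average variance. Individual losses need not be convex.

### 2.2. Approximate Stationarity.

We call $f$ *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal C$. The following notion implies each error guarantee in [16, Section 3].

**Definition 2.1 (Approximate Criticality).** For $\rho$-weakly convex $f$, a point $x\in\mathcal C$ is *$(\gamma,\tau)$-critical* if
$$\bar f(z)\ge\bar f(x)+\tfrac{\mu-\rho}2\|z-x\|^2-\gamma(\|z-x\|+\tau)\qquad\text{for all }z\in\mathcal C.$$

For $\lambda\rho<1$, the Moreau envelope has gradient $\nabla\bar f_\lambda(x)=(x-\operatorname{prox}_{\lambda\bar f}(x))/\lambda$; see [4]. For Lipschitz $f$ on $\mathbb R^d$, the Goldstein subdifferential $\partial_\tau f(x)$ is the convex hull of the Clarke subgradients at points within distance $\tau$ of $x$.

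### 2.3. Standard Tools.

**Fact 2.1 (Ball Smoothing [13, 17]).** *Let $\phi:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz, and let $u$ and $v$ be uniform on the unit ball and the unit sphere. Then $x\mapsto\mathbb E\phi(x+hu)$ has gradient*
$$\mathbb E\nabla\phi(x+hu)=\tfrac dh\,\mathbb E[\phi(x+hv)v].$$
*In particular, this gradient is $(dL/h)$-Lipschitz.*

**Fact 2.2 (Concentration in Hilbert Space [18, Theorem 3.5]).** *The average of $J$ independent centered vectors of norm at most $B$ in a separable Hilbert space has norm at least $t$ with probability at most $2\exp(-Jt^2/(2B^2))$.*

**Fact 2.3 (Stability and Filtering [9, Theorems 1.3 and 1.4]).** *There are absolute constants $c_0\le1/2$ and $C_0$ with the following property. Let $Y_1,\dots,Y_n$ be i.i.d. in dimension at most $d$, with mean $\bar Y$ and covariance at most $\varsigma^2I$. Suppose that*
$$C_0\big(d\log(2d)+\log(1/\zeta')\big)\le H\le c_0n.$$
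*Then both statements below hold with probability at least $1-\zeta'$.*

1. *After at most $H$ indices are omitted, $\sum_i(Y_i-\bar Y)(Y_i-\bar Y)^\top\preceq C_0n\varsigma^2I$.*
2. *Given $H$ and any multiset obtained by replacing at most $H$ of the $Y_i$, a deterministic polynomial-time filter returns a vector within $C_0\varsigma\sqrt{H/n}$ of $\bar Y$.*

This is the cited result with its contamination parameter set to a constant multiple of $H/n$.

## 3. A Framework for Optimization up to the Breakdown Point

Throughout this section, Assumption 2.1 holds and $\kappa>0$. Fix a resolution $\tau>0$ and a failure probability $\zeta\in(0,1/2)$. When $f$ is not assumed weakly convex, set $\rho=0$ in the parameters below. Let
$$Q:=n+N+d+\frac{L+\rho\tau+\Delta/\tau}{\sigma}.$$
We work with error level $\gamma:=C_\star\delta$ and assume
$$s\ge C_s\,\frac{d\log^5(Q/\zeta)}{\kappa(1-\alpha\beta)},\tag{3.1}$$
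where $C_\star$, and then $C_s$, are sufficiently large absolute constants.

### 3.1. Smoothing and Tests.

Replace $L$ by $\max\{L,\gamma\}$ and define
$$\Lambda=\frac{dL^3}{\gamma^2},\qquad h=\min\Big\{\frac{\gamma\tau}{7\Lambda},\frac{\gamma}{6\rho}\Big\},\qquad \bar L=2\Lambda+\sigma,$$
$$\Gamma=\frac{d\bar L}h,\qquad \ell=\frac\gamma\Gamma,\qquad \nu=\min\Big\{\sigma,\frac\gamma4\Big\}.$$
Note that $\Lambda\ge L\ge\gamma$ and $h\le\tau$. Let $b\ge1$ be the least integer such that $K:=2^b$ satisfies $K\ell\gamma\ge\Delta+\gamma\tau$. Since $\kappa\ge1/N$ and $nN\ge s^2+1$, the quantities $\bar L/\nu$, $\tau/\ell$, and $K$ are all $Q^{O(1)}$.

We extend the loss beyond $\mathcal C$ and smooth it:
$$\tilde\varphi(y;\xi):=\varphi(\Pi y;\xi)-\varphi(x_0;\xi)+\Lambda\operatorname{dist}(y,\mathcal C),\qquad F(x):=\mathbb E_u\mathbb E_\xi\,\tilde\varphi(x+hu;\xi).$$
By Fact 2.1, $\nabla F$ is $\Gamma$-Lipschitz. On $\mathcal C$ we have $|F+f(x_0)-f|\le2\Lambda h$, so
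$$(F+\psi)(x_0)-\inf(F+\psi)\le\Delta+\gamma\tau\le K\ell\gamma.\tag{3.2}$$

The extension need not be weakly convex, but the distance penalty compensates for the projection.

**Lemma 3.1 (Transfer of Stationarity).** *Let $f$ be $\rho$-weakly convex. If $x\in\mathcal C$ and $\operatorname{dist}(0,\nabla F(x)+\partial\psi(x))\le13\gamma$, then $x$ is $(14\gamma,\tau)$-critical.*

*Proof.* Fix $z\in\mathcal C$ and let $R=\|z-x\|$. Since $\psi$ is $\mu$-strongly convex and $7\Lambda h\le\gamma\tau$, it suffices to show
$$\langle\nabla F(x),z-x\rangle\le f(z)-f(x)+\tfrac\rho2R^2+\gamma R+7\Lambda h.\tag{3.3}$$
For $R<h$, this holds because $F$ is $2\Lambda$-Lipschitz and $f$ is $\Lambda$-Lipschitz.

Suppose that $R\ge h$. Put $w=(z-x)/R$ and $t=h\gamma/(dL)\le h$. For $\|u\|\le1$, let
$$y=x+hu,\quad y'=y+tw,\quad p=\Pi y,\quad p'=\Pi y',\quad q=y-p,\quad q'=y'-p'.$$
Let $\bar q=q/\|q\|$, with $\bar q=0$ if $q=0$. We have $\|q\|,\|p-x\|\le h$ and $\|q'\|,\|p'-x\|\le2h$.

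The projection inequalities $\langle q,z-p\rangle\le0$ and $\langle q',z-p'\rangle\le0$ give $\langle\bar q,w\rangle\le h/R$ and $\langle q',w\rangle\le4h^2/R$. The first bound implies $-\langle q,w\rangle\le h(h/R-\langle\bar q,w\rangle)$. Since $I-\Pi$ is firmly nonexpansive,
$$\|q'-q\|^2\le t\langle q'-q,w\rangle\le th\big(5h/R-\langle\bar q,w\rangle\big).$$
Young's inequality and the identity $L^2h/(\gamma t)=\Lambda$ yield
$$L\|q'-q\|/t\le\gamma/4+\Lambda\big(5h/R-\langle\bar q,w\rangle\big).$$

The point $p''=p+\frac tR(z-p)$ lies in $\mathcal C$, and $p'-p''=\frac tR(p-x)-(q'-q)$. Weak convexity gives
$$f(p'')-f(p)\le\tfrac tR\big(f(z)-f(p)+\tfrac\rho2\|z-p\|^2\big).$$
We combine the last two displays with Lipschitz continuity and $\|z-p\|^2\le R^2+3hR$ to obtain
$$\frac{f(p')-f(p)}t+\Lambda\langle\bar q,w\rangle\le\frac{f(z)-f(x)+7\Lambda h}R+\frac\rho2(R+3h)+\frac\gamma4 .$$

Now average over $u$. By Fact 2.1, the first term averages to within $dLt/(2h)=\gamma/2$ of the derivative of $\mathbb Ef(\Pi(\cdot+hu))$ at $x$ along $w$. The vector $\bar q$ is a subgradient of $\operatorname{dist}(\cdot,\mathcal C)$ at $y$, so its average is the gradient of the smoothed distance. The left side therefore averages to at least $\langle\nabla F(x),w\rangle-\gamma/2$. Since $3\rho h/2\le\gamma/4$, this proves (3.3). □

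All iterates will lie in $\mathcal X:=\{x\in\mathcal C:\|x-x_0\|\le K\ell\}$. We next construct computable single-sample versions of $F$ and $\nabla F$.

**Lemma 3.2 (Discretization).** *Independently of the data, one can construct random maps $\Phi(x;\xi)\in\mathbb R$ and $G(x;\xi)\in\mathbb R^d$ that depend on $x\in\mathcal X$ only through one of $Q^{O(d)}$ grid points. They can be evaluated in time $\operatorname{poly}(Q,\log(1/\zeta))$. Write $\bar G(x)=\mathbb E_\xi G(x;\xi)$. With probability at least $1-\zeta/3$, for all $x,y\in\mathcal X$,*
$$|\mathbb E_\xi\Phi(x;\xi)-F(x)|\le\nu\ell/2,\qquad\|\bar G(x)-\nabla F(x)\|\le\nu,$$
$$\operatorname{Cov}G(x;\xi)\preceq4\sigma^2I,\qquad\operatorname{Var}\big(\Phi(y;\xi)-\Phi(x;\xi)\big)\le\sigma^2(\|y-x\|+\ell)^2.$$

*Proof.* View $\tilde\varphi(y)$ as an element of $\mathcal H=L_2(\mathbb P)$. This map is $\bar L$-Lipschitz, and its centered version is $\sigma$-Lipschitz. Define
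$$\Phi^*(x)=\mathbb E_u\tilde\varphi(x+hu)\in\mathcal H,\qquad G^*(x)=\tfrac dh\,\mathbb E_v[\tilde\varphi(x+hv)v]\in\mathcal H^d.$$
The map $G^*$ is $\Gamma$-Lipschitz. Fact 2.1, applied to every continuous linear functional on $\mathcal H$, shows that $G^*$ is the derivative of $\Phi^*$. The centered version of $\Phi^*$ is $\sigma$-Lipschitz, so $\operatorname{Cov}G^*(x)\preceq\sigma^2I$.

Let $[x]$ be a nearest point to $x$ in a cubic grid of mesh $\nu\ell/(4\bar L\sqrt d)$. Draw independent copies $u_j,v_j$ of $u,v$ for $j\le J$, once and for all, and set
$$\Phi(x)=\frac1J\sum_j\tilde\varphi([x]+hu_j),\qquad G(x)=\frac d{hJ}\sum_j\big(\tilde\varphi([x]+hv_j)-\tilde\varphi([x])\big)v_j.$$
Rounding changes $\Phi^*$ by at most $\nu\ell/4$ and $G^*$ by at most $\nu/4$. The averaged terms differ from their means by at most $2\bar Lh$ in $\mathcal H$ and $2d\bar L$ in $\mathcal H^d$, respectively.

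Take $J=Q^{O(1)}\log(1/\zeta)$. By Fact 2.2 and a union bound over the grid, with probability at least $1-\zeta/3$,
$$\|\Phi(x)-\Phi^*(x)\|_{\mathcal H}\le\nu\ell/2,\qquad\|G(x)-G^*(x)\|_{\mathcal H^d}\le\nu\qquad(x\in\mathcal X).$$
All four claims follow from the triangle inequality and $\nu\le\sigma$. □

A *test* is a function of $\xi$ of one of two kinds:

- $\langle v,G(x;\xi)\rangle$, where $\|v\|=1$ and $x\in\mathcal X$;
- $(\Phi(y;\xi)-\Phi(x;\xi))/(j\ell)$, where $x,y\in\mathcal X$, $j\in[K]$, and $\|y-x\|\le j\ell$.

For a test $Z$, write $Z_i=Z(\xi_i)$ and $\bar Z=\mathbb E_\xi Z$. Similarly, write $G_i(x)=G(x;\xi_i)$.

There are $Q^{O(d)}$ maps $G(x;\cdot)$ and tests of the second kind, each with covariance at most $4\sigma^2I$. Apply Fact 2.3(1) to all of them, with $H=O(d\log(Q/\zeta))$ and $V:=4C_0n\sigma^2$. Except with additional probability $\zeta/3$, the following statements hold.

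**(E1)** For every $x\in\mathcal X$, there is $S_x\subseteq S$ with $|S\setminus S_x|\le H$ and
$$\sum_{i\in S_x}(G_i(x)-\bar G(x))(G_i(x)-\bar G(x))^\top\preceq VI.$$

**(E2)** For every test $Z$ and every $w>0$, at most $V/w^2+H$ inliers satisfy $|Z_i-\bar Z|\ge w$.

Both statements are uniform, so they apply to tests chosen after seeing the data.

### 3.2. Concentrated Tests.

Let $T\subseteq[N]$ have $m$ elements, let $r>0$, and let $0<\theta\le\theta_0:=2^{-10}$. Write $\operatorname{med}Z$ for a median of $(Z_i)_{i\in T}$.

**Definition 3.1 (Concentration).** A test $Z$ is *concentrated* on $T$ if, for each sign and every $p\ge\theta$, fewer than $pm$ indices $i\in T$ satisfy
$$\pm(Z_i-\operatorname{med}Z)>r/\sqrt p.$$
In that case, let $\tilde Z_i$ be $Z_i$ clipped to within $r/\sqrt\theta$ of the median, and define $\operatorname{loc}Z:=\frac1m\sum_{i\in T}\tilde Z_i$.

Concentration can be checked by trying the multiples of $1/m$ for $p$. The next lemma shows that $\operatorname{loc}$ is nearly additive.

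**Lemma 3.3 (Location).** *If $Z$ is concentrated, then fewer than $m/8$ indices of $T$ satisfy $|Z_i-\operatorname{loc}Z|>7r$. If $Z'$, $Z''$, and $Z=(Z'+Z'')/2$ are all concentrated, then*
$$\big|\operatorname{loc}Z-\tfrac12(\operatorname{loc}Z'+\operatorname{loc}Z'')\big|\le16r\sqrt\theta.$$

*Proof.* For $0<t\le r/\sqrt\theta$, fewer than $2mr^2/t^2$ values are farther than $t$ from the median. Hence, for $J\subseteq T$,
$$\frac1m\sum_{i\in J}|\tilde Z_i-\operatorname{med}Z|\le\int_0^\infty\min\Big\{\frac{|J|}m,\frac{2r^2}{t^2}\Big\}dt=2r\sqrt{2|J|/m}.\tag{3.4}$$
Taking $J=T$ gives $|\operatorname{loc}Z-\operatorname{med}Z|\le3r$. The tail bound at $t=4r$ then proves the first claim.

For the second claim, the tail bound at $t=3r$ shows that at some index all three tests are within $3r$ of their medians. Thus $|\operatorname{med}Z-\frac12(\operatorname{med}Z'+\operatorname{med}Z'')|\le6r$. The identity $\tilde Z_i=(\tilde Z_i'+\tilde Z_i'')/2$ can fail only where some test is clipped, which happens at no more than $6\theta m$ indices. By (3.4), the error is at most $36\theta r+4r\sqrt{12\theta}\le16r\sqrt\theta$. □

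**Lemma 3.4 (A Direction or a Core).** *Given vectors $(y_i)_{i\in T}$, one can find in polynomial time either a unit vector $v$ for which $\langle v,y_i\rangle$ is not concentrated, or a set $B\subseteq T$ with $|B|\ge4m/5$ whose mean $\hat g$ satisfies*
$$\sum_{i\in B}(y_i-\hat g)(y_i-\hat g)^\top\preceq2^{16}mr^2I.$$

*Proof.* Write $y_{ij}=y_i-y_j$. Starting from $A=0$, maintain the symmetric set $E=\{(i,j)\in T^2:y_{ij}^\top Ay_{ij}<1\}$. While $\sum_Ey_{ij}y_{ij}^\top$ has a unit eigenvector $v$ with eigenvalue above $2^{14}r^2m^2$, increase $A$ along $vv^\top$ until a pair leaves $E$.

There are at most $m^2$ rounds. The quantity $\sum_{i,j}\min\{1,y_{ij}^\top Ay_{ij}\}$ is at most $m^2$ and grows at rate at least $2^{14}r^2m^2$ per unit of trace. Hence $\operatorname{tr}A\le2^{-14}r^{-2}$ at termination.

*Case 1: $|E|\ge19m^2/20$.* Let $B$ consist of the indices with at least $3m/4$ partners in $E$. Then $|T\setminus B|\le m/5$. For a unit vector $v$, put $D_i=\sum_{j:(i,j)\in E}\langle v,y_{ij}\rangle^2$. Any $i,j\in B$ have at least $m/2$ common partners, so $\langle v,y_{ij}\rangle^2\le4(D_i+D_j)/m$. Therefore
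$$\sum_{i\in B}\langle v,y_i-\hat g\rangle^2=\frac1{2|B|}\sum_{i,j\in B}\langle v,y_{ij}\rangle^2\le\frac4m\sum_{i\in T}D_i\le2^{16}mr^2.$$

*Case 2: $|E|<19m^2/20$.* Diagonalize $A=\sum_t\lambda_te_te_t^\top$. Let $v=\sum_t\pm\sqrt{\lambda_t/\operatorname{tr}A}\,e_t$, with four-wise independent uniform signs from a sample space of size $\operatorname{poly}(d)$. This is a unit vector.

For $(i,j)\notin E$, the variable $X=\langle v,y_{ij}\rangle$ satisfies $\mathbb EX^2\ge2^{14}r^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr(|X|>64r)\ge3/16$. By enumeration, we find $v$ for which at least $3m^2/320$ ordered pairs differ by more than $64r$. A concentrated test has fewer than $4\theta_0m^2=m^2/256$ such pairs, as one sees by taking $p=\theta_0$. □

### 3.3. The Algorithm.

Light contamination needs only a filter and is treated in the proof of Theorem 3.1. Here we assume $1-\alpha\beta>c_0/2$.

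The algorithm builds a tree. A node is a pair $T\subseteq U\subseteq[N]$, called its *working set* and its *region*. At the root, $T=U=[N]$. A node is *active* if $m=|T|\ge s/2$, and only active nodes are processed.

Set $\omega^2=V/(\kappa s)$ and $C_1=(12/\theta_0)^6$. Define $C_2$ by $\eta:=(12C_1/C_2)^2=\theta_0/1000$. A node of size $m$ uses
$$\chi=\Big(\frac mN\Big)^{1/6},\quad r=C_2\,\omega\,\chi^{-3/2},\quad M=\Big\lceil\frac{C_1}\chi\Big\rceil,\quad\theta=\begin{cases}\theta_0,&\alpha\le b^{-4},\\ \theta_0/b^2,&\alpha>b^{-4}.\end{cases}$$

At an active node,
$$r\le2C_2\omega\alpha^{-1/4},\qquad b\sqrt\theta\le\alpha^{-1/4},\qquad mr^2=C_2^2\omega^2s\chi^3/\alpha,\qquad \alpha\le2\chi.$$
Moreover, $\omega^2/(\alpha\gamma^2)\le8C_0/(c_0C_\star^2)$. For large $C_\star$, it follows that
$$14r+16b\sqrt\theta\,r\le\frac\gamma2,\qquad\frac{2^{16}mr^2}{\gamma^2}\le\frac{s\chi}{200},\qquad\frac V{\gamma^2}\le\frac{\kappa\alpha s}{400}\le\frac{s\chi}{200}.\tag{3.5}$$

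Processing a node ends with one of two operations.

**Discarding.** To discard $B\subseteq T$, create the single child $(T\setminus B,U)$. We always have $|B|\ge m/2$.

**Splitting.** Suppose that $Z$ is not concentrated on $T$. After a change of sign if needed, at least $pm$ values exceed $\operatorname{med}Z+r/\sqrt p$, for some $p\in[\theta,1/2]$. Divide $(\operatorname{med}Z,\operatorname{med}Z+r/\sqrt p]$ into $M$ slabs of length $6w$, where $w=r/(6M\sqrt p)$.

At least $M/2$ slabs contain at most $m/M$ values each. Choose one of them, $(z,z+6w]$, uniformly at random, and set
$$I_1=(-\infty,z+2w],\qquad I_2=(z,z+6w],\qquad I_3=(z+4w,\infty).$$
Child $j$ is obtained by restricting both $T$ and $U$ to $\{i:Z_i\in I_j\}$.

For the analysis, call $W=(\bar Z-w,\bar Z+w)$ the *window* of the split. A split has three properties.

**(S1)** The children have sizes at most $(1-p)m$, $m/M$, and $m/2$, respectively.

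**(S2)** The window is contained in some $I_j$, and it never meets both $I_1$ and $I_3$. It meets at most two slabs, so it meets $I_2$ with probability at most $4/M$.

**(S3)** At most $\eta\kappa sp\chi+H$ inliers have $Z_i\notin W$. This follows from (E2) and $M\le2C_1/\chi$.

For iterates $x_t$, define the tests
$$Z^{t,t'}:=\frac{\Phi(x_{t'};\cdot)-\Phi(x_t;\cdot)}{(t'-t)\ell}.$$

> **Algorithm 1: Processing an active node $(T,U)$.** Processing ends at the first split or discard.
>
> For $t=0,\dots,K-1$, starting from $x_0$, perform Steps 1–3.
>
> **Step 1.** Apply Lemma 3.4 to $(G_i(x_t))_{i\in T}$. If it returns $v$, split on $\langle v,G(x_t;\cdot)\rangle$. Otherwise obtain $B_t$ and $\hat g_t$.
>
> **Step 2.** Let $x_t^+=\arg\min_y\{\langle\hat g_t,y\rangle+\psi(y)+\frac{7\gamma}{2\ell}\|y-x_t\|^2\}$. If $\|x_t^+-x_t\|\le\ell$, record the *candidate* $(x_t,\hat g_t,x_t^+,U)$ and discard $B_t$. Otherwise let $u_t=(x_t^+-x_t)/\|x_t^+-x_t\|$ and $x_{t+1}=x_t+\ell u_t$.
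>
> **Step 3.** If at least $m/2$ indices of $T$ satisfy $Z_i^{t,t+1}-\langle u_t,G_i(x_t)\rangle\ge3\gamma$, discard them.
>
> If the loop finishes, perform Steps 4–5.
>
> **Step 4.** If $Z^{t,t'}$ is not concentrated for some dyadic interval $[t,t']\subseteq[0,K]$, split on it.
>
> **Step 5.** Otherwise discard $\{i\in T:|Z_i^{0,K}-\operatorname{loc}Z^{0,K}|\le7r\}$.

Step 2 requires one projection. Its optimality condition gives
$$\langle\hat g_t,x_t^+-x_t\rangle+\psi(x_t^+)-\psi(x_t)\le-\frac{7\gamma}\ell\|x_t^+-x_t\|^2.$$
By convexity of $\psi$, every step that is taken therefore satisfies
$$\ell\langle\hat g_t,u_t\rangle+\psi(x_{t+1})-\psi(x_t)\le-7\gamma\ell.\tag{3.6}$$

The tree may contain many more than $k$ candidates. To be selected, a candidate must use up nearly $s$ units of weight from samples that support it.

> **Algorithm 2: Selecting the output.** Give each sample capacity $c_i=1$. For each candidate $(x,\hat g,x^+,U)$, in any order, look for $a_i\in\mathbb R$ and $q_i\in\mathbb R^d$ such that
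> $$\begin{gathered}0\le a_i\le c_i\mathbf 1\{i\in U\},\qquad\sum_ia_i\ge(1-\kappa/3)s,\\ \|G_i(x)-\hat g-q_i\|\le2\gamma,\qquad\sum_ia_iq_iq_i^\top\preceq VI.\end{gathered}\tag{3.7}$$
> If they exist, output $x^+$ and replace each $c_i$ by $c_i-a_i$.

System (3.7) is a semidefinite program in $a$ and the matrix $Y$ with columns $Y_i=a_iq_i$. Its last two constraints become
$$\|a_i(G_i(x)-\hat g)-Y_i\|\le2\gamma a_i,\qquad\begin{pmatrix}\operatorname{diag}(a)&Y^\top\\Y&VI\end{pmatrix}\succeq0.$$

### 3.4. Suboptimality and Stationarity Guarantees.

**Theorem 3.1 (Optimal Error for Every List Length).** *Suppose that Assumption 2.1 holds, $(k+1)\alpha>1$, and $s$ satisfies (3.1). There is an algorithm with running time $\operatorname{poly}(Q,\log(1/\zeta))$ that returns at most $k$ points of $\mathcal C$. With probability at least $1-\zeta$, one of them, $\hat x$, has the following properties, where $C$ is an absolute constant and $\delta$ is given by (1.2).*

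1. *If $f$ is $\rho$-weakly convex, then $\hat x$ is $(C\delta,\tau)$-critical.*
2. *If $\mathcal C=\mathbb R^d$ and $\mu=0$, then $\operatorname{dist}(0,\partial_\tau f(\hat x))\le C\delta$, with no convexity assumption.*

We first prove three lemmas about the tree, conditioning on the data, the conclusion of Lemma 3.2, (E1), and (E2).

Every child has size at most $(1-\theta)m$. Hence at most $P:=1+\theta^{-1}\log(2/\alpha)=O(\log^3Q)$ levels contain active nodes. By (3.1),
$$H\big(P\log(9/\zeta)+b^4\big)\le\kappa s/100.\tag{3.8}$$
The *error* of a candidate is $\|\hat g-\bar G(x)\|$.

**Lemma 3.5 (Discards Are Safe).** *Unless a node records a candidate of error at most $2\gamma$, any set that it discards contains at most $s\chi/100+2H$ inliers.*

*Proof.* We consider the three steps that can discard.

*Step 2.* Let $v$ be the unit vector along $\hat g_t-\bar G(x_t)$. Each value $\langle v,G_i(x_t)\rangle$ is at least $\gamma$ away from either $\langle v,\hat g_t\rangle$ or $\langle v,\bar G(x_t)\rangle$. By Lemma 3.4 and (E2), $B_t$ contains at most $(2^{16}mr^2+V)/\gamma^2+H$ inliers. Now use (3.5).

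*Step 3.* Lemma 3.2 and smoothness give
$$\bar Z^{t,t+1}-\langle u_t,\bar G(x_t)\rangle\le\Gamma\ell/2+2\nu\le\gamma.$$
At each discarded index, one of these two tests therefore deviates from its mean by at least $\gamma$. This happens for at most $2V/\gamma^2+2H$ inliers.

*Step 5.* Fix $t$, and exclude the following indices of $T$:

- those outside $B_t$, of which there are at most $m/5$;
- those satisfying the inequality in Step 3, of which there are fewer than $m/2$;
- those in $B_t$ with $|\langle u_t,G_i(x_t)-\hat g_t\rangle|\ge\gamma$, of which there are at most $s/200\le m/100$;
- those with $|Z_i^{t,t+1}-\operatorname{loc}Z^{t,t+1}|>7r$, of which there are fewer than $m/8$.

Some index remains, and it shows that
$$\operatorname{loc}Z^{t,t+1}\le\langle u_t,\hat g_t\rangle+4\gamma+7r.$$
The test of a dyadic interval is the average of the tests of its two halves. Applying Lemma 3.3 on each of the $b$ levels gives
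$$\operatorname{loc}Z^{0,K}\le\frac1K\sum_{t<K}\operatorname{loc}Z^{t,t+1}+16b\sqrt\theta\,r.$$

Let $\Psi=(\psi(x_K)-\psi(x_0))/(K\ell)$. By (3.6) and (3.5), every discarded index satisfies
$$Z_i^{0,K}\le-\Psi-3\gamma+14r+16b\sqrt\theta\,r\le-\Psi-\tfrac52\gamma.$$
In contrast, (3.2) and Lemma 3.2 give $\bar Z^{0,K}\ge-\Psi-\gamma-\nu\ge-\Psi-\frac54\gamma$. By (E2), at most $V/\gamma^2+H$ inliers are discarded. □

**Lemma 3.6 (An Accurate Candidate).** *For every outcome of the random splits, some candidate has error at most $2\gamma$ and a region $U$ with $|S\setminus U|\le\kappa s/9$.*

*Proof.* Walk down from the root, stopping at the first candidate of error at most $2\gamma$. At a split, enter a child whose interval contains the window. At a discard, enter the only child.

At a split, (S1) shows that $\chi$ decreases by at least $p\chi/6$. Hence $\sum p\chi\le6$ over the splits on the walk. By (S3) and (3.8), these splits remove at most $6\eta\kappa s+HP\le\kappa s/9$ inliers. Only splits change the region.

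Each discard at least halves $m$, so $\sum\chi\le(1-2^{-1/6})^{-1}\le10$ over the discards on the walk. By Lemma 3.5, they remove at most $s/10+2HP$ inliers.

The working set therefore always contains more than $s/2$ inliers, and the walk never reaches an inactive node. The tree is finite and every active node has a child, so the walk must stop at a candidate with the stated properties. □

It remains to prevent inaccurate candidates from exhausting the capacity of the inliers. Each may use $H$ exceptional inliers, which is too costly when there are about $1/\alpha$ candidates and $\alpha$ is small. The regions limit this loss.

Call the root *exposed*. A child of an exposed node is exposed if it comes from a discard, or if it comes from a split and its interval meets the window.

**Lemma 3.7 (Few Nodes Are Exposed).** *Suppose that $\alpha\le b^{-4}$. The sum of $\chi$ over exposed active nodes is at most $12/\theta_0$. With probability at least $1-\zeta/3$, there are at most $2P\log(9/\zeta)$ such nodes.*

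*Proof.* Here $\theta=\theta_0$. By (S1) and (S2), the exposed children of a node with parameter $\chi$ have parameters summing to at most
$$\chi\big((1-\theta_0)^{1/6}+C_1^{-1/6}\big)\le\chi(1-\theta_0/12).$$
Summing over levels proves the first claim.

Let $X_j$ count the exposed active nodes at depth $j$. Each has at most two exposed children. Conditionally on the tree up to depth $j$, the nodes make independent choices, and each has two exposed children with probability at most
$$\pi_j:=4(1-\theta_0)^{j/6}/C_1.$$
Thus, for $\lambda\in(0,1]$, the conditional expectation of $e^{\lambda X_{j+1}}$ is at most $e^{\lambda(1+2\pi_j)X_j}$.

Set $\lambda_0=1$ and $\lambda_{j+1}=\lambda_j/(1+2\pi_j)$. Since $\sum_j\pi_j\le24/(\theta_0C_1)\le1/4$, every $\lambda_j$ is at least $1/2$. The process $e^{\lambda_jX_j}$ is a nonnegative supermartingale with initial value $e<3$. By the maximal inequality, with probability at least $1-\zeta/3$ we have $X_j\le2\log(9/\zeta)$ for all $j$. □

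*Proof of Theorem 3.1.* It suffices to output $x^+$ for a candidate of error at most $4\gamma$. Indeed, the optimality condition in Step 2 and $\|x^+-x\|\le\ell$ then give
$$\operatorname{dist}(0,\nabla F(x^+)+\partial\psi(x^+))\le4\gamma+\nu+\Gamma\ell+7\gamma\le13\gamma.$$
Part 1 follows from Lemma 3.1, with $C=14C_\star$. Under the conditions of Part 2, Fact 2.1 and $h\le\tau$ give $\nabla F(x^+)\in\partial_\tau f(x^+)$.

**Case 1: $1-\alpha\beta\le c_0/2$.** Trim or pad the data to length $n$. The result differs from the clean multiset in at most
$$(n-s)+(N-s)\le s\Big(\frac1{\alpha\beta}-1\Big)\le2(1-\alpha\beta)n=:H'$$
entries. By (3.1), we may apply Fact 2.3(2) with $H'$ at all grid points simultaneously, with total failure probability $\zeta/3$. The filter then estimates every $\bar G(x)$ to within $3C_0\delta\le\gamma$.

Iterate Step 2 with these estimates as $\hat g_t$, and return the first candidate. By (3.6), each step decreases $F+\psi$ by at least $\ell(7\gamma-\gamma-\nu-\gamma/2)>\ell\gamma$. By (3.2), a candidate is found within $K$ iterations.

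**Case 2: $1-\alpha\beta>c_0/2$.** Run Algorithms 1 and 2.

*List length.* The total capacity is $N$, and each output uses at least $(1-\kappa/3)s$. The number of outputs is therefore at most
$$\frac1{\alpha(1-\kappa/3)}<\frac{1+\kappa}\alpha\le\min\Big\{k+1,\frac2\alpha\Big\}.$$

*Accuracy.* Suppose that every selected candidate has error above $4\gamma$. For such a candidate, let $v$ be the unit vector along $\bar G(x)-\hat g$. By (3.7), every index satisfies $\langle v,q_i\rangle\ge\gamma$ or $\langle v,\bar G(x)-G_i(x)\rangle\ge\gamma$. The matrix constraint, (E2), and (3.5) imply
$$\sum_{i\in S}a_i\le2V/\gamma^2+H\le\kappa\alpha s/200+H.\tag{3.9}$$

We claim that the inliers lose at most $\kappa s/9$ capacity in total. If $\alpha>b^{-4}$, summing (3.9) over at most $2/\alpha$ outputs gives at most $\kappa s/100+2b^4H$. This proves the claim by (3.8).

If $\alpha\le b^{-4}$, condition on the conclusion of Lemma 3.7, and use (3.9) only for candidates at exposed nodes. Every other candidate lies in the subtree of an unexposed child of an exposed split. Its region contains only indices outside the window of that split. Each index has capacity one, so (S3) bounds the *combined* inlier capacity used by all candidates associated with that split. Each exposed node is counted once, either for a candidate or for a split. The total loss is thus at most
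$$\frac{\kappa s}{100}+\frac{12\eta\kappa s}{\theta_0}+2HP\log(9/\zeta)\le\frac{\kappa s}9 .$$

Now consider the candidate from Lemma 3.6 when Algorithm 2 reaches it. For $i\in S_x\cap U$, take $a_i=c_i$ and $q_i=G_i(x)-\bar G(x)$. For all other $i$, take $a_i=0$ and $q_i=G_i(x)-\hat g$. The norm constraints hold because the error is at most $2\gamma$. The matrix constraint holds by (E1), and
$$\sum_ia_i\ge s-H-\kappa s/9-\kappa s/9\ge(1-\kappa/3)s.$$
This candidate is therefore selected, a contradiction. The three failure probabilities sum to at most $\zeta$.

*Running time.* Let $j=\log_2(2/\theta)$. Since $(1-\theta)^j+2\cdot2^{-j}\le1$, the sum of $m^j$ does not increase from one level to the next. Each level thus has at most $(2/\alpha)^j$ active nodes. If $\alpha\le b^{-4}$, this equals $(2/\alpha)^{11}$. Otherwise it is $\exp(O(\log^2(2b)))=O(K)$. Each node and each program (3.7) takes polynomial time. □

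**Outlier-robust minimization.** We now translate criticality into the error measures of [16].

**Corollary 3.1.** *Under the conditions of Theorem 3.1, put $\bar\delta=C\delta$. In each case below, with probability at least $1-\zeta$, one of at most $k$ returned points satisfies the stated bound.*

1. *If $f$ is convex and $\mu=0$, then $f(\hat x)-f(z)\le\bar\delta(2\|z-x_0\|+\tau)$ for all $z\in\mathcal C$. In particular, the optimality gap is at most $3\bar\delta D_0$ when $\tau\le D_0$.*
2. *If $f$ is convex, $\mu>0$, and $\tau=\bar\delta/(2\mu)$, then $\bar f(\hat x)-\bar f(x^\star)\le\bar\delta^2/\mu$ and $\|\hat x-x^\star\|\le\sqrt2\,\bar\delta/\mu$, where $x^\star$ minimizes $\bar f$.*
3. *If $f$ is $\rho$-weakly convex, $\mu=0$, $\lambda\le1/(2\rho)$, and $\tau=\lambda\bar\delta$, then $\|\nabla\bar f_\lambda(\hat x)\|\le5\bar\delta$.*

*Proof.* For Part 1, apply the theorem to $\varphi(x;\xi)+\bar\delta\|x-x_0\|$. This preserves $\sigma$ and $\Delta$, and it changes $\log Q$ by at most a constant factor. Criticality gives
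$$f(\hat x)+\bar\delta\|\hat x-x_0\|\le f(z)+\bar\delta\big(\|z-x_0\|+\|z-\hat x\|+\tau\big).$$
The triangle inequality proves the claim.

For Part 2, let $t=\|\hat x-x^\star\|$. The gap is at most $\bar\delta(t+\tau)-\mu t^2/2\le\bar\delta^2/\mu$. By strong convexity, it is also at least $\mu t^2/2$.

For Part 3, let $p=\operatorname{prox}_{\lambda\bar f}(\hat x)$ and $t=\|p-\hat x\|$. Then
$$\frac{t^2}{2\lambda}\le\bar f(\hat x)-\bar f(p)\le\frac{t^2}{4\lambda}+\bar\delta(t+\lambda\bar\delta),$$
which implies $t\le5\lambda\bar\delta$. □

In Part 1, any bounds $\tau\le D_0\le\bar D$ suffice, with $\Delta=L\bar D$. Their ratio enters the sample size only through logarithms.

**Remark 3.1 (CVaR).** Let $\varphi((w,t);\xi)=t+(l(w;\xi)-t)_+/a$, where $a\in(0,1]$ and the convex loss $l$ satisfies $\mathbb E[\nabla l\,\nabla l^\top]\preceq B^2I$. The positive part is 1-Lipschitz, so we may take $\sigma=\sqrt{1+B^2}/a$ and $L=1+\sigma$. For small $\varepsilon$, Corollary 3.1 reduces the sample size in [16, Theorem 4.1] from $\tilde O(d/\varepsilon^2)$ to $\tilde O(d/\varepsilon)$. With $k$ outputs, it extends that result to every $\varepsilon<k/(k+1)$.

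## 4. Lower Bounds

Our hard instances have $x_0=0$, $\varphi(x;\xi)=-\langle\xi,x\rangle$, and $\operatorname{Cov}\xi\preceq\sigma^2I$. They also satisfy the assumptions of [16]. Consider three tasks:

- find a point with gap below $RD/4$ on the ball of radius $D$;
- find a point at distance less than $R/(2\mu)$ from the minimizer, when $\mathcal C=\mathbb R^d$ and $\mu>0$;
- find a point with Moreau gradient norm below $R/16$ on a ball of radius $D\ge\lambda R$.

We call $R$ *unavoidable* if, for each task, every algorithm returning at most $k$ points fails on some instance with probability at least $1/(4(k+1))$. Theorem 3.1 reaches this confidence at logarithmic cost.

**Theorem 4.1 (Lower Bounds).** *Let $d\ge k+C'$, where $C'$ is a sufficiently large absolute constant.*

1. *If $(k+1)\alpha\le1$, then every $R>0$ is unavoidable.*
2. *If $\alpha,\beta,k$ are fixed with $\kappa>0$, then $\delta/6$ is unavoidable for all sufficiently large $s$.*
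3. *If $0<\kappa\le1/2$ and $\kappa s\ge2k$, then the following value is unavoidable:*
$$\frac\delta6\sqrt{\frac d{\kappa(1-\alpha\beta)s}}.$$

*Proof.* Call vectors $g_1,\dots,g_{k+1}$ *$R$-separated* if their norms are at least $R$ and their pairwise cosines are at most $1/8$. No point solves a task for two such values of $\mathbb E\xi$:

- In the first task, a solution has $\langle x,g_j/\|g_j\|\rangle>3D/4$, whereas the sum of two of these unit vectors has norm at most $3/2$.
- In the second task, the minimizers $g_j/\mu$ are at least $R/\mu$ apart.
- In the third task, Moreau gradient norm $t<R/16$ implies gap at most $(2D+\lambda\|g_j\|)t<D\|g_j\|/4$. The argument for the first task applies.

Hence every list of $k$ points misses some $j$. It suffices to construct $k+1$ instances with separated means whose data distributions dominate a common measure of mass $1/4$. Below, $e_j$ denotes a standard basis vector.

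*Part 1.* Let $\mathbb P_j$ be the point mass at $Re_j$. Since $(k+1)s\le N$, one data set can contain $s$ copies of each of these points.

*Part 2.* We choose a random set $I\subseteq[k+1]$ with a permutation-invariant law. Write $p=\Pr(j'\in I\mid j\in I)$ for $j'\ne j$, and let
$$X=R_0(\mathbf 1_I-p\mathbf 1)\in\mathbb R^{k+1}\subseteq\mathbb R^d.$$
Conditionally on $j\in I$, its $j$th coordinate equals $a:=R_0(1-p)$ and its mean is $ae_j$.

If $\kappa\le1/8$, let $I$ be a uniform pair with probability $2\kappa$ and a uniform singleton otherwise. Then
$$\Pr(j\in I)=\frac{1+2\kappa}{k+1}>\alpha,\qquad p\le\frac{4\kappa}k\le\min\{1/2,8\kappa\alpha\}.$$
The conditional covariance of $\mathbf 1_I$ has norm at most $p$. Take $R_0^2=\sigma^2/(\beta p)$, which gives $a\ge\delta/6$.

If $\kappa>1/8$, include each element independently with probability $p=2\alpha/(1+\alpha)$. Take $R_0^2=\sigma^2/(\beta p(1-p))$, or $R_0=0$ if $\alpha=1$. Then $a^2=\sigma^2(1-\alpha)/(2\alpha\beta)$.

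In both cases, the conditional covariance of $X$ has norm at most $\sigma^2/\beta$. Define $\mathbb P_j$ by drawing $X$ conditionally on $j\in I$ with probability $\beta$, and otherwise returning $\big(a+\sigma/\sqrt{\beta(1-\beta)}\big)e_j$. Its covariance has norm at most $\sigma^2$, and its mean is
$$\big(a+\sigma\sqrt{(1-\beta)/\beta}\big)e_j.$$
When $\kappa>1/8$, this mean has squared norm at least $\kappa\delta^2/2\ge\delta^2/16$. The means are therefore $(\delta/6)$-separated in both cases.

For $N$ independent copies of $X$, let $E_j$ be the event that at least $s$ of them have $j\in I$. By the law of large numbers, $E=\bigcap_jE_j$ has probability at least $1/2$ for large $s$. If $\alpha=1$, it is certain.

An integer mean of a binomial law is a median. Thus, with probability at least $1/2$, at least $s$ of the $n$ draws from $\mathbb P_j$ come from its first component. The adversary can then produce $N$ copies of $X$ conditioned on $E_j$. It draws the positions where $j\in I$, places $s$ clean draws in the first $s$ such positions, and simulates the rest. Every data distribution consequently dominates half the law of $N$ copies of $X$ restricted to $E$.

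*Part 3.* Let $t=\lceil2\kappa N/(k(k+1))\rceil$. The hypotheses give
$$kt\le\frac{2\kappa s}{1+\kappa}+k\le\min\{s,3\kappa s\}.$$
Put $\pi=kt/n$ and $v=\sigma^2/\pi$. Let $\mathbb P_g$ draw from $\mathcal N(g,vI)$ with probability $\pi$ and return $g$ otherwise. It has mean $g$ and covariance $\sigma^2I$.

Draw $g_1,\dots,g_{k+1}$ independently from $\mathcal N(0,(v/t)I)$. For each pair $\{j,j'\}$, form a block of $t$ points
$$g_j+g_{j'}+W_i-\bar W,\qquad i\in[t],$$
where the $W_i\sim\mathcal N(0,vI)$ are fresh and $\bar W$ is their average. The vector $g_{j'}$ has the law of $\bar W$, which is independent of the residuals $W_i-\bar W$. Conditionally on $g_j$, the $kt$ points in blocks involving $j$ are therefore i.i.d. from $\mathcal N(g_j,vI)$.

For each $j$, draw $n$ mixture labels conditioned on at least $kt$ being Gaussian. This conditioning event has probability at least $1/2$. Fill the first $kt$ Gaussian positions with the block points involving $j$, and fill the remaining positions independently according to their labels.

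Form the data from all block points, together with $s-kt$ other entries from each sequence. Their number is
$$(k+1)s-\binom{k+1}2t\le(k+1)s-\kappa N=N,$$
and we pad with zeros. The data contain $s$ entries of each sequence. Given $g_j$ and a clean sample with enough Gaussian labels, an adversary can generate the rest of this experiment from its conditional law.

Let $R^2=dv/(2t)$. Since $d\ge k+C'$, Gaussian concentration shows that, with probability at least $1/2$, the $g_j$ are $R$-separated and have norms at most $2R$. On this event, some $j$ is missed. Averaging over $j$ and $g_j$ yields a fixed instance, with $L=2R$, whose failure probability is at least $1/(4(k+1))$. Finally, $k\ge1/(2\alpha)$ gives
$$R^2=\frac{d\sigma^2nk}{2(kt)^2}\ge\frac{d\sigma^2}{36\,\alpha\beta\kappa^2s}=\frac{\delta^2}{36}\cdot\frac d{\kappa(1-\alpha\beta)s}.\qquad\square$$

In the range of Part 3, error $O(\delta)$ requires $s=\Omega\big(d/(\kappa(1-\alpha\beta))\big)$. This matches (3.1) up to logarithms. For $k=1$ under strong contamination, Part 3 covers $\varepsilon\ge1/4$. For smaller $\varepsilon$, the statistical lower bound $\Omega(D\sigma\sqrt{d/N})$ in [14] shows that $N=\Omega(d/\varepsilon)$ samples are necessary.

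## 5. Conclusion

With $k$ outputs, nonsmooth stochastic optimization has breakdown point $k/(k+1)$. Below that point, the optimal dimension-free error is given by (1.2) up to an absolute constant, and it is attainable in polynomial time. The required sample size depends only logarithmically on the Lipschitz constant, even for nonconvex objectives.

Several questions remain open here. We have not optimized the constants, the logarithms, or the running time. Our algorithm needs an upper bound on $\sigma$, and our sample lower bound does not cover lists much longer than $1/\alpha$. In low dimension, errors smaller than $\delta$ may be possible.
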